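\documentclass[a4paper,10pt]{amsart}

\usepackage{amsmath,amssymb,amsthm,a4wide}

\newtheorem*{thm}{Theorem}

\begin{document}

\title[Error correction by a Markov chain filter]{A short proof of the error-correction bound \\ for a Markov chain filter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Steinerberger proposed to filter a Markov chain by taking the entrywise minimum of its one-step and two-step transition matrices. Suppose that a graph has $n$ vertices, that its balls of radius 2 contain at most $c$ vertices, and that false edges are inserted with probability $p$. He proved that on average at most $cnp + cn^2p^2 + \frac12 n^3p^3$ false edges pass the filter. We derive this from one union bound, with no case distinction. The argument also replaces $cnp$ by $\frac12 cnp$, after which all three constants are optimal.
\end{abstract}
\maketitle

\section{Introduction}
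Spectral embeddings, such as those of Belkin \& Niyogi \cite{belk} and Coifman \& Lafon \cite{coif}, read off the geometry of a data set from a random walk on it. A few false edges between distant points can change that walk considerably. Steinerberger \cite{stein} introduced a filter designed to delete such edges. His main theorem states that, in the model recalled in Section 3.2, the number $N$ of false edges that escape deletion satisfies
\begin{equation}\label{original}
\mathbb{E}N \leq cnp + cn^2p^2 + \frac12 n^3p^3.
\end{equation}
This note proves \eqref{original}, with a better first constant, in a few lines: the three terms come from multiplying out a single product. Section 2 describes the filter and Section 3 contains the proof. Section 4, which the proof does not use, shows that the constants are sharp.

\section{The filter}
\subsection{The method.} Let $H$ be a finite simple graph and let $P$ be the transition matrix of the non-lazy random walk on it, so that $P_{xy} = 1/\deg_H(y)$ if $x$ and $y$ are adjacent and $P_{xy}=0$ otherwise. The filter of \cite{stein}, with $k=2$ steps, replaces $P$ by
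$$ Q_{xy} = \frac{\min\left(P_{xy}, (P^2)_{xy}\right)}{\sum_{w} \min\left(P_{wy}, (P^2)_{wy}\right)}.$$
A column whose denominator vanishes is taken to be zero.

\subsection{The edges that remain.} Since $(P^2)_{xy} = \sum_z P_{xz}P_{zy}$, the definition says that
\begin{equation}\label{support}
Q_{xy}>0 \quad \Longleftrightarrow \quad \mbox{$x$ and $y$ are adjacent in $H$ and have a common neighbour in $H$.}
\end{equation}
As in \cite{stein}, nothing else about $Q$ will be needed.

\section{Error detection}
\subsection{Earlier results.} The only earlier proof of \eqref{original} that we know of is the one in \cite{stein}. It sorts the triangles through a false edge into three types, according to how many of their sides are false. The first type is handled by a triangle count, the second by composing binomial distributions, and the third by applying Wald's identity to a random sum of binomial variables.

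Related filters for perturbed random geometric graphs were studied by Parthasarathy, Sivakoff, Tian \& Wang \cite{part}, using the Jaccard index, and by Kahle, Tian \& Wang \cite{kahle}, using cliques. Their aim is to recover the graph metric. Closest to our argument is the proof of \cite[Lemma 3.6]{part}. It also fixes a pair of vertices and counts the common neighbours created by the noise, separating those that need one false edge from those that need two, before applying Chernoff bounds.

Our tool is the standard first moment method \cite{alon}. The simplification comes from bounding the probability of every edge, true or false, by one expression, so that triangles never have to be sorted.

\subsection{Setup.} Let $G=(V,E)$ be a simple graph on $n$ vertices in which every ball of radius 2 contains at most $c$ vertices. In particular, all degrees are at most $c$. Form $H$ from $G$ by inserting each missing edge independently with probability $p$. Let $P_1$ and $P_2$ be the transition matrices of the non-lazy random walks on $G$ and $H$, and let $Q$ be obtained by filtering $P_2$.

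We count edges, that is, unordered pairs; the condition $Q_{xy}>0$ is symmetric by \eqref{support}. The statement in \cite{stein} writes its pairs as elements of $V \times V$, but the accompanying text and the proof count edges, three to a triangle. This is the only possible reading, since \eqref{original} fails for ordered pairs (Section 4.3).

\begin{thm}
The number $N$ of pairs $\{x,y\} \subset V$ with $(P_1)_{xy}=0$ and $Q_{xy}>0$ satisfies
$$ \mathbb{E}N \leq \frac12 cnp + cn^2p^2 + \frac12 n^3p^3.$$
In particular, \eqref{original} holds.
\end{thm}

\begin{proof}
Let $A$ be the adjacency matrix of $G$, so that any two vertices $x,z$ are adjacent in $H$ with probability at most $A_{xz}+p$. By \eqref{support}, a pair $\{x,y\}$ is counted exactly when it was inserted and has a common neighbour $z$ in $H$. Distinct edges are independent, so a union bound over $z$ gives
\begin{align*}
\mathbb{P}\left(\{x,y\} \mbox{ is counted}\right) &\leq p \cdot \min\Big(1, \sum_{z \neq x,y} (A_{xz}+p)(A_{zy}+p)\Big) \\
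&\leq p \cdot \Big( \min\big(1,(A^2)_{xy}\big) + 2cp + np^2 \Big),
\end{align*}
where we multiplied out and used that degrees in $G$ are at most $c$. The matrix $A^2$ has at most $cn$ nonzero entries, because $(A^2)_{xy} \neq 0$ puts $y$ within distance 2 of $x$. Summing over all ordered pairs $x \neq y$ therefore yields $2\,\mathbb{E}N \leq p\,(cn + 2cn^2p + n^3p^2)$.
\end{proof}

\section{Examples}
\subsection{Setup.} For each of the three terms in the Theorem, we give an example in which that term dominates the other two and $\mathbb{E}N$ is asymptotic to it. Hence none of the constants $\frac12, 1, \frac12$ can be lowered, even if the other two are raised. Throughout, $c \to \infty$, $n=c^4$, and $G$ has $n/c$ components with $c$ vertices each.

\subsection{Stars.} Let the components be stars and let $p=c^{-5}$. The three terms equal $\frac12$, $c^{-1}$ and $\frac12 c^{-3}$. Every edge inserted between two leaves of the same star passes the filter, so
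$$ \mathbb{E}N \geq \frac{n}{c}\binom{c-1}{2}p = \frac12 - o(1).$$
Thus the first term is sharp.

\subsection{Cliques.} Let the components be complete graphs, and take $x,y$ in different components. Each of the $2c-2$ other vertices of these two components becomes a common neighbour with probability $p$, and each of the remaining $n-2c$ vertices does so with probability $p^2$. These events are independent, whence
$$ \mathbb{E}N = \frac{n(n-c)}{2}\, p \left(1-(1-p)^{2c-2}(1-p^2)^{n-2c}\right).$$
If $cp \to 0$ and $np^2 \to 0$, this gives
$$ \mathbb{E}N = (1+o(1))\left(cn^2p^2 + \frac12 n^3p^3\right).$$
For $p=c^{-7/2}$ the three terms have orders $c^{3/2}$, $c^2$ and $c^{3/2}$, so the second is sharp. For $p=c^{-5/2}$ they have orders $c^{5/2}$, $c^4$ and $c^{9/2}$, so the third is sharp.

In the last example the expected number of \emph{ordered} pairs is $(1+o(1))n^3p^3$, asymptotically twice the right-hand side of \eqref{original}. The correct bound for ordered pairs is the one in the last line of the proof.

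\subsection{Concluding remark.} The proof uses only the forward implication in \eqref{support}. The Theorem therefore also holds for the other filters proposed in \cite{stein}, namely the entrywise minimum of $P, P^2, \dots, P^k$ for any $k \geq 2$ and the entrywise product of $P$ and $P^2$.

\end{document}
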